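\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage, times}
\setcitestyle{authoryear,round,citesep={;},aysep={,}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\LAS}{\mathrm{LAS}}
\newcommand{\HaMF}{H_{\mathrm{aMF}}}
\newcommand{\rd}{\tilde{\mu}^S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{defn}{Definition}
\numberwithin{equation}{section}

\title{How to analyze convex relaxations of partition functions using two samples: correlation rounding without a potential function}
\author{Claude}
\date{Autonomous unpublished manuscript}

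\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{risteski} that the Sherali-Adams hierarchy approximates the log-partition function of a dense Ising model, and give a short, self-contained proof with the same error and running time.

The existing analyses rest on the \emph{correlation rounding lemma}, which is proved by conditioning on one variable after another while tracking an entropy or variance potential. We need neither the lemma nor a potential. We condition once, on a random sample of vertices, and compare it with a \emph{second} sample. The two samples are interchangeable, and this symmetry together with Cauchy-Schwarz bounds the rounding error. The same estimate also gives Risteski's companion theorem on models of low threshold rank.
\end{abstract}

\section{Introduction}

Many distributions in machine learning and statistical physics are given by explicit weights on an exponentially large domain. The sum of the weights is the \emph{partition function} $\Z$. Variational methods estimate it by writing $\log \Z$ as a maximum over distributions and then replacing that maximization with a tractable one. \citet{risteski} showed that convex hierarchies, equipped with a suitable substitute for entropy, do this with provable accuracy on dense and low threshold rank Ising models.

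The difficulty in his proof sits in the \emph{correlation rounding} lemmas, which he imports from \citet{yoshida} and \citet{brs}. They say that conditioning on a few variables leaves most pairs nearly independent. \citet{jkr} later gave a complete and more general analysis of the Sherali-Adams relaxation, which is the simplest we know of and the closest to this paper. Following \citet{rt}, it telescopes mutual information along a sequence of conditionings, selects a good depth, applies Pinsker's inequality, and converts total variation distance into covariance. The alternative of \citet{brs} runs the same iteration with a variance decrement inequality. Potential arguments remain the standard tool in recent work \citep{ahr}.

We simplify the proof in two places.

First, and mainly, we remove the iteration. The theorem does not require conditioned variables to be nearly independent. It only requires the rounding to preserve pairwise moments \emph{on average}, and this follows from one second moment computation (Lemma~\ref{l:two}).

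Second, we write the entropy substitute as an infimum of cross-entropies. Its concavity and the fact that it dominates the entropy, which originally had separate proofs, can then both be read off one formula (Proposition~\ref{p:entropy}).

\section{Overview of results}

An Ising model is a distribution $p(x) = \exp\big(\sum_{i,j} J_{i,j}x_ix_j\big)/\Z$ on $\{-1,1\}^n$, where the $J_{i,j}$ are real numbers of either sign. Put $J_T = \sum_{i,j}|J_{i,j}|$. For $\Delta \in (0,1]$, call the model \emph{$\Delta$-dense} when $|J_{i,j}| \le J_T/(\Delta n^2)$ for all $i \ne j$. Throughout, $\epsilon \in (0,1]$. The main theorem is the following.

\begin{thm}[\citealp{risteski}]\label{t:dense}
On a $\Delta$-dense Ising model, a convex program over the Sherali-Adams hierarchy computes $\log \Z$ up to additive error $\epsilon J_T$, in time $n^{O(1/(\Delta\epsilon^2))}$.
\end{thm}

We also recover the second theorem of that paper. Call the model \emph{regular} when $J$ is symmetric and $\sum_j |J_{i,j}|$ has the same value $J'>0$ for every $i$. Let $A_{i,j} = |J_{i,j}|/J'$, and let $\rank(\tau)$ count the eigenvalues of $A$ that are at least $\tau$.

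\begin{thm}[\citealp{risteski}]\label{t:rank}
On a regular Ising model, a convex program over the Lasserre hierarchy computes $\log \Z$ up to additive error $\epsilon n J'$, in time $n^{O(\rank(\epsilon^2/8)/\epsilon^2)}$.
\end{thm}

\subsection{Outline of the techniques}

We keep Risteski's programs and the rounding he uses: sample the spins of a \emph{seed set} $S$, and then sample every other spin independently given the seeds. No entropy is lost in this step, so the task is to bound the loss in energy.

Take $k$ random seeds, and let $y$ be the rounded spin at a vertex $i$. The correlation of $y$ with a seed is exactly the one the relaxation prescribes. Its correlation with a vertex from a fresh sample $T$ is exactly the one the rounding produces. The loss is therefore the correlation of $y$ with the difference between a weighted average over $S$ and the same average over $T$. By symmetry, this difference is an average of $k$ orthogonal terms, so it has size $O(1/\sqrt{k})$ however $y$ was chosen.

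The ingredients have a history. Estimating the field at a vertex from a small sample is the idea behind the dense max-cut algorithm of \citet{akk}, and the use of Sherali-Adams for dense max-cut goes back to \citet{vm}.\footnote{We know the latter paper through later accounts, and make no claim about how its analysis compares with ours.} Exchanging a sample with a ``ghost'' copy is the symmetrization device of \citet{vc}, which \citet{bk} recently applied to subsampling max-cut. \citet{kl} use sampling to obtain a Cauchy-Schwarz inequality inside Sherali-Adams. For Gaussian observations, \citet{em} bound an averaged conditional covariance by comparison with an unbiased estimator, which is close in spirit. What we add is the use of a ghost sample in place of the correlation rounding lemma.

\section{Preliminaries}

\subsection{Variational methods}

Write $H$ for Shannon entropy, with natural logarithms, and $\En(\mu) = \sum_{i,j} J_{i,j}\E_\mu[x_ix_j]$ for the average energy. We need just one inequality about entropy.

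\begin{lem}[Gibbs]\label{l:gibbs}
For a distribution $\nu$ on a finite set, $H(\nu) = \inf_q \E_\nu[-\log q]$, where $q$ ranges over the strictly positive distributions on that set.
\end{lem}
\begin{proof}
By Jensen's inequality, $\E_\nu[\log (q/\nu)] \le \log \E_\nu[q/\nu] \le 0$. The left side tends to $0$ as $q \to \nu$.
\end{proof}

Choosing $q = p$ gives the variational principle.

\begin{cor}\label{c:var}
Every distribution $\nu$ on $\{-1,1\}^n$ satisfies $\En(\nu) + H(\nu) \le \log \Z$, and $\nu = p$ attains the bound.
\end{cor}

\subsection{Sherali-Adams and Lasserre hierarchies}

An element $\mu$ of the Sherali-Adams polytope $\SA(r)$ consists of a distribution $\mu_S$ on $\{-1,1\}^S$ for each $S \subseteq [n]$ with $|S| \le r$, such that $\mu_S$ is a marginal of $\mu_{S'}$ whenever $S \subseteq S'$. If $g$ is a sum of functions of at most $r$ spins each, then $\E_\mu[g]$ is defined term by term and is linear in $\mu$. For $|S|<r$, we write $\mu(x_i \mid x_S)$ for the conditional law of $x_i$ under $\mu_{S \cup \{i\}}$. It is a point mass when $i \in S$.

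The Lasserre set $\LAS(r)$ consists of the $\mu \in \SA(r)$ with $\E_\mu[g^2] \ge 0$ for all polynomials $g$ of degree at most $r/2$.\footnote{The vector formulation in \citet{risteski} implies this condition, so our error bound covers that formulation too.} Every actual distribution on $\{-1,1\}^n$ gives an element of both sets.

\section{Entropy respecting roundings from two samples}

We define the rounding first, and then define the entropy substitute through it.

\begin{defn}
For $\mu \in \SA(r)$ and $|S|<r$, the \emph{rounding of $\mu$ with seed set $S$} is the distribution
$$\rd(x) = \mu_S(x_S)\prod_{i \notin S}\mu(x_i \mid x_S)$$
on $\{-1,1\}^n$. The \emph{pseudo-entropy} of $\mu$ is $\HaMF(\mu) = \min_{|S|<r} H(\rd)$.
\end{defn}

Taking logarithms in the product shows that $H(\rd) = H(\mu_S) + \sum_{i \notin S} H(\mu_i \mid \mu_S)$, where $H(\mu_i \mid \mu_S)$ is the conditional entropy of $x_i$ given $x_S$. So $\HaMF$ is Risteski's augmented mean-field functional, taken over all seed sets for which it is defined. His two programs are
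$$V_{\SA}(r) = \max_{\mu \in \SA(r)} \{\En(\mu) + \HaMF(\mu)\}, \qquad V_{\LAS}(r) = \max_{\mu \in \LAS(r)} \{\En(\mu) + \HaMF(\mu)\}.$$

\begin{prop}\label{p:entropy}
$\HaMF$ is concave, and $\HaMF(\mu) \ge H(\mu)$ when $\mu$ is an actual distribution.
\end{prop}
\begin{proof}
Fix $S$, and let $q$ range over the positive distributions of the form $q_S(x_S)\prod_{i \notin S} q_i(x_i \mid x_S)$. Applying Lemma~\ref{l:gibbs} to $q_S$ and to each $q_i(\cdot \mid x_S)$ separately gives
$$H(\rd) = \inf_q \E_\mu[-\log q].$$
Thus $\HaMF$ is an infimum of linear functions of $\mu$. When $\mu$ is an actual distribution, each of them is at least $H(\mu)$, by Lemma~\ref{l:gibbs} again.
\end{proof}

Taking $\mu = p$, we see that both programs have value at least $\log \Z$. Both maximize a concave function over a convex set, and can be solved in time $n^{O(r)}$.\footnote{As usual, we suppress factors polynomial in the bit length of the input and of the accuracy. The ellipsoid method optimizes a linear function over a convex body in polynomial time, given a weak membership oracle and inscribed and circumscribed balls \citep[Section 4.3]{gls}. Apply it to the region between height $-J_T-1$ and the graph of the objective. In the coordinates $\E_\mu[\prod_{i \in U}x_i]$, $1 \le |U| \le r$, both feasible sets lie in the unit $\ell_\infty$ ball and contain the unit $\ell_1$ ball. Testing feasibility and evaluating the objective take time $n^{O(r)}$.} It remains to bound their values from above.

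Let $k \ge 1$, $r \ge 2k$ and $\mu \in \SA(r)$. Let $S = \{s_1,\dots,s_k\}$, where the $s_a$ are independent uniform vertices, with repetitions allowed. Record the average error of the rounding in the (non-random) matrix
$$C_{i,j} = \E_\mu[x_ix_j] - \E_S\,\E_{\rd}[x_ix_j],$$
whose diagonal is zero. For every $S$, Corollary~\ref{c:var} gives $\HaMF(\mu) \le H(\rd) \le \log \Z - \En(\rd)$. Averaging over $S$,
\begin{equation}\label{e:gap}
\En(\mu) + \HaMF(\mu) \le \log \Z + \sum_{i,j} J_{i,j}C_{i,j}.
\end{equation}
The next lemma takes the place of correlation rounding.

\begin{lem}[Two samples]\label{l:two}
For every $i$, $\ \frac1n\sum_j C_{i,j}^2 \le 4/k$.
\end{lem}
\begin{proof}
Call the left side $\sigma^2$. Draw $S = \{s_1,\dots,s_k\}$ and an independent copy $T = \{t_1,\dots,t_k\}$. Then draw $x \sim \mu_{S \cup T}$, and finally draw a spin $y$ from $\mu(x_i \mid x_S)$ with fresh randomness. Since $|S \cup T| \le r$, this is an ordinary probability space. Set
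$$D_a = C_{i,s_a}x_{s_a} - C_{i,t_a}x_{t_a}, \qquad a = 1,\dots,k.$$

\emph{Each $D_a$ correlates with $y$.} Hold the vertices fixed. Since $s_a \in S$, the mean of $yx_{s_a}$ is $\E_\mu[x_ix_{s_a}]$. Since $y$ and $x_{t_a}$ are independent given $x_S$, the mean of $yx_{t_a}$ is $\E_{\rd}[x_ix_{t_a}]$, unless $t_a = i$, in which case its coefficient $C_{i,i}$ vanishes. Now average over the vertices. As $t_a$ is independent of $S$,
$$\E[yD_a] = \frac1n\sum_j C_{i,j}\Big(\E_\mu[x_ix_j] - \E_S\,\E_{\rd}[x_ix_j]\Big) = \sigma^2.$$

\emph{The $D_a$ are orthogonal.} Exchanging $s_a$ with $t_a$ does not change $S \cup T$, so it preserves the joint law of the vertices and $x$. It negates $D_a$ and fixes $D_b$ for $b \ne a$. Hence $\E[D_aD_b] = 0$.

Since $y^2=1$ and $\E[D_a^2] \le \E[2C_{i,s_a}^2 + 2C_{i,t_a}^2] = 4\sigma^2$, Cauchy-Schwarz gives
$$k\sigma^2 = \E\Big[y\sum_a D_a\Big] \le \Big(\sum_a \E[D_a^2]\Big)^{1/2} \le 2\sigma\sqrt{k}.$$
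Therefore $\sigma^2 \le 4/k$.
\end{proof}

\subsection{Dense Ising models}

\begin{thm}[Theorem~\ref{t:dense}, with constants]
For a $\Delta$-dense model, $k \ge 1$ and $r \ge 2k$,
$$0 \le V_{\SA}(r) - \log \Z \le \frac{2J_T}{\sqrt{\Delta k}}.$$
\end{thm}
\begin{proof}
The lower bound was noted after Proposition~\ref{p:entropy}. Density gives $\sum_{i \ne j}J_{i,j}^2 \le J_T^2/(\Delta n^2)$. By Lemma~\ref{l:two}, the last term of \eqref{e:gap} is then at most
\[
\Big(\sum_{i \ne j}J_{i,j}^2\Big)^{1/2}\Big(\sum_{i,j}C_{i,j}^2\Big)^{1/2} \le \frac{J_T}{n\sqrt{\Delta}}\cdot\frac{2n}{\sqrt{k}}. \qedhere
\]
\end{proof}

To obtain Theorem~\ref{t:dense}, take $k = \lceil 16/(\Delta\epsilon^2)\rceil$ and compute $V_{\SA}(2k)$ to within $\epsilon J_T/2$. This completes the proof of the main theorem.

\subsection{Low threshold rank Ising models}

From \citet{brs} we borrow the idea of squaring a covariance matrix entrywise. Lemma~\ref{l:two} bounds every row sum of the squared matrix, and hence its eigenvalues, so their local-to-global lemma is not needed.

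\begin{thm}[Theorem~\ref{t:rank}, with constants]
For a regular model, $\tau>0$, $k \ge 1$ and $r \ge 2k+2$,
$$0 \le V_{\LAS}(r) - \log \Z \le nJ'\sqrt{\tau + 5\rank(\tau)/k}.$$
\end{thm}
\begin{proof}
Again only the upper bound is left. Let $\mu \in \LAS(r)$. If $k>n$, then $\mu$ is an actual distribution, the seed set $[n]$ gives $\HaMF(\mu) \le H(\mu)$, and Corollary~\ref{c:var} finishes the proof. So assume $k \le n$.

Fix $u \in \mathbb{R}^n$, a set $S$ with $|S| \le k$, and an assignment $\alpha$ with $\mu_S(\alpha)>0$. The polynomial
$$g = \mathbf{1}[x_S = \alpha]\sum_j u_j\big(x_j - \E_\mu[x_j \mid x_S = \alpha]\big)$$
has degree at most $k+1$, so $0 \le \E_\mu[g^2] = \mu_S(\alpha)\, u^\top \mathrm{Cov}_\mu(x \mid x_S = \alpha)\,u$. The conditional covariance matrices are therefore positive semidefinite. Their average over $\alpha \sim \mu_S$ and $S$ agrees with $C$ off the diagonal and is at most $1$ on it. Hence $C + I \succeq 0$.

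Let $M$ be the entrywise square of $C+I$. It is positive semidefinite, being a principal submatrix of $(C+I)\otimes(C+I)$, and its trace is $n$. Its entries are nonnegative, and by Lemma~\ref{l:two} its row sums are at most $1 + 4n/k \le 5n/k$. So its eigenvalues are at most $5n/k$.

Let $P$ project onto the eigenspaces of $A$ with eigenvalue at least $\tau$. Since $A$ is symmetric and stochastic, $A \preceq \tau I + P$. Thus
$$\sum_{i,j}A_{i,j}C_{i,j}^2 \le \tr(AM) \le \tau \tr(M) + \tr(PM) \le n\big(\tau + 5\rank(\tau)/k\big).$$
Finally, $\sum_{i,j}A_{i,j} = n$, so Cauchy-Schwarz bounds the last term of \eqref{e:gap} by
\[
J'\sum_{i,j}A_{i,j}|C_{i,j}| \le J'\Big(n\sum_{i,j}A_{i,j}C_{i,j}^2\Big)^{1/2} \le nJ'\sqrt{\tau + 5\rank(\tau)/k}. \qedhere
\]
\end{proof}

To obtain Theorem~\ref{t:rank}, take $\tau = \epsilon^2/8$ and $k = \lceil 40\rank(\tau)/\epsilon^2\rceil$, and compute $V_{\LAS}(2k+2)$ to within $\epsilon nJ'/2$. Here $k \ge 1$ because $1$ is an eigenvalue of $A$.

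\section{Discussion on interpreting the proof}

Three points help place Lemma~\ref{l:two} relative to the lemmas it replaces.

\begin{itemize}
\item \emph{Why no potential is needed.} Correlation rounding takes the absolute value or square of each conditional covariance and \emph{then} averages over the conditioning. We average first, which is all that \eqref{e:gap} requires. The resulting $C_{i,j}$ are fixed numbers that do not depend on the sample, and this is what allows the exchange of $s_a$ with $t_a$. It also means that there is no good depth to find, since the bound holds for each prescribed $k$.

\item \emph{What it costs.} The second sample uses $2k$ levels for $k$ seeds, where the potential arguments use $k+2$. This affects only the constant in the exponent. We also do not conclude that the individual conditioned distributions are nearly pairwise independent, which other applications of correlation rounding may need.

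\item \emph{What it retains.} Density entered only in the last step. For an arbitrary model, the same proof gives $V_{\SA}(2k) - \log \Z \le 2n\|J\|_F/\sqrt{k}$, which is the Frobenius norm guarantee for Ising models of \citet{jkr}, up to the constant.
\end{itemize}

\section{Conclusion}

We proved both of Risteski's guarantees for his original relaxations. In the dense case, the error analysis consists of Gibbs' inequality, one exchange of random indices, and Cauchy-Schwarz. It would be interesting to know which other uses of correlation rounding depend only on averaged moments, since a second sample may replace the potential function there as well.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2026)]{ahr}
P.~Anderson, S.~B. Hopkins, and A.~Rajaraman. A simple algorithm for best separable state. arXiv:2608.10147, 2026.

\bibitem[Arora et~al.(1995)]{akk}
S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In \emph{STOC}, 1995.

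\bibitem[Barak et~al.(2011)]{brs}
B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011. arXiv:1104.4680.

\bibitem[Bender and Krauthgamer(2026)]{bk}
I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

\bibitem[El~Alaoui and Montanari(2021)]{em}
A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

\bibitem[Fernandez de~la Vega and Kenyon-Mathieu(2007)]{vm}
W.~Fernandez de~la Vega and C.~Kenyon-Mathieu. Linear programming relaxations of maxcut. In \emph{SODA}, 2007.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Jain et~al.(2019)]{jkr}
V.~Jain, F.~Koehler, and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019. arXiv:1808.07226.

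\bibitem[Kothari and Lin(2026)]{kl}
P.~K. Kothari and A.~D. Lin. An approximate Cauchy-Schwarz inequality and improved bounds for Sherali-Adams refutation of semirandom CSPs. arXiv:2608.18048, 2026.

\bibitem[Raghavendra and Tan(2012)]{rt}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012. arXiv:1110.1064.

\bibitem[Risteski(2016)]{risteski}
A.~Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. In \emph{COLT}, PMLR 49:1402--1416, 2016.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem[Yoshida and Zhou(2014)]{yoshida}
Y.~Yoshida and Y.~Zhou. Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. In \emph{ITCS}, pages 423--438, 2014.

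\end{thebibliography}

\end{document}
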